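\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Uniform Recovery of Point Sources from a Constant Number of Steered Line Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A line probe microscope measures a sample by sweeping a straight edge across it. If the edge keeps its direction during each sweep, then no fixed number of sweeps determines all finite configurations of particles: $k$ particles can require at least $\log_2 k$ sweeps. We show that this obstruction disappears when the edge turns by an arbitrarily small random amount as it moves. For an ideal probe, five such steered scans, chosen once, recover every nonnegative sum of point sources by convex programming, and six recover every signed sum. The number and separation of the sources are unrestricted, and the noise amplification is an absolute constant. Four scans cannot give such stability. We also treat finite resolution. Fifty steered scans, chosen from $k$ and $d$ alone, stably recover all images of at most $k$ features separated by $d$, provided the feature size, blur width and sampling step are small compared with $d^{C\log\log k}$. The reconstruction is total variation minimization, and needs no knowledge of the shapes of the features or of the point spread functions.
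\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{canning} line probe microscopy replaces the tip of a conventional probe by a long edge, so that one sweep across the sample produces a whole tomographic projection \cite{oneil}. Its benefit depends on how few sweeps are needed. Kuo, Dorfi, Esposito and Wright \cite{kuo} prove that three random scans recover, with good probability, any given image of $k$ discs of radius $r$ whose separation is a large multiple of $k^2r$. They close by asking for a rigorous relation between the complexity of the image and the number of scans, and by suggesting that other sampling patterns could come closer to the performance of compressed sensing (CS).

A central feature of CS is \emph{uniform} recovery: the measurements are chosen once, and then work for every sparse signal. Line scans cannot offer this at a bounded number of angles. If $v_i$ is a short, generic vector along the $i$-th probe direction, then the signed measure
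\begin{equation}\label{eq:ghost}
(\delta_0-\delta_{v_1})*\cdots*(\delta_0-\delta_{v_m})
\end{equation}
is invisible in all $m$ scans. Its positive and negative parts are different images, of $2^{m-1}$ particles each, with identical data. Smaller examples exist: any five parallel scans confuse some pair of six-particle images \cite[Lemma 3.3]{lester}.

The construction \eqref{eq:ghost} uses the fact that the positions of the probe within a scan are parallel to one another. The microscope of \cite{kuo} has a rotating stage, which is turned between sweeps. In this paper we let the stage turn slightly \emph{during} each sweep. The probe remains straight, passes over each point exactly once, and travels essentially the same distance. We call this a \emph{steered scan}, and prove that the number of steered scans needed for uniform recovery of point sources does not depend on how many there are.

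Section~\ref{sec:model} sets up the model. Section~\ref{sec:ideal} treats the ideal probe, and Section~\ref{sec:finite} treats finite resolution.

\subsection{Contribution}
\begin{itemize}
\item For an ideal probe and almost every steering, five scans preserve the total variation norm of every sum of point sources up to absolute constants. Convex programming stably recovers all nonnegative such images from five scans, and all signed ones from six (Theorem~\ref{thm:five}). Four scans cannot preserve the norm in this way (Proposition~\ref{prop:four}).
\item At any resolution $\sigma\le d^{C\log\log k}$, fifty steered scans allow total variation minimization to stably recover all signed images of at most $k$ sources separated by $d$ (Theorem~\ref{thm:finite}). The sources are off the grid. The guarantee tolerates noise, as well as sampling, unknown feature shapes and unknown scan-dependent blur at scales well below $\sigma$ (Corollary~\ref{cor:blur}).
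\end{itemize}
These results count sweeps, rather than readings within a sweep. The constant $C$ that we obtain is far too large for practical use.

\subsection{Related work}

\subsubsection{Sparse tomography with parallel scans}
Any $k+1$ directions determine every configuration of $k$ particles \cite{renyi}. Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n} \cite{mps} show that $O(\log k\log\log k)$ generic directions suffice, for exact data. The logarithmic lower bound from \eqref{eq:ghost} is classical \cite{bianchi}. Lester and S{\o}rensen \cite{lester} recently raised it to about $1.39\log_2k$ and extended the upper bound to all dimensions. For convex recovery, Dossal, Duval and Poon \cite{ddp}, like \cite{kuo}, use three directions for an image that is fixed in advance or random. Alberti, Felisi, Santacesaria and Trapasso \cite{alberti} recover wavelet-sparse images from a number of angles proportional to the sparsity, up to logarithms.

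\subsubsection{Linear superpositions}
The number five also occurs in Kolmogorov's superposition theorem \cite{kolmogorov}. In dual form, it provides five continuous functions on the square whose pushforwards preserve the norm of every measure up to a constant, and Sternfeld \cite{sternfeld} proved that four do not suffice. These functions cannot be continuously differentiable, by results of Vitushkin and Henkin; see \cite{ismailov} for an account. Our functions are $C^1$, and their level sets must be \emph{straight}. Straightness is the main difficulty in the ideal setting: incidences between points and lines cannot be perturbed independently, as Pappus' theorem shows.

\subsubsection{Tools}
Lemma~\ref{lem:order} is a dimension count in the spirit of the Schanuel-type inequalities for generic functions \cite{wilkie}. Degrees of freedom of configurations with many incidences are bounded, by a different method, in \cite{dgos}. Random use of the direction classes goes back to \cite{mps}, and the amplification of an incidence bound by sampling is standard \cite{clarkson}. The passage from expansion to an $\ell^1$ restricted isometry is due to Berinde et al.\ \cite{berinde}. Our last step uses a near/far decomposition as in \cite{cfg}.

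\section{Steered line scan measurement model}\label{sec:model}

\subsection{Steered line projection}
The field of view $\Omega$ is the closed unit disc. An image is a finite signed measure $X$ on $\Omega$, with total variation $\|X\|$. It is \emph{atomic} if $X=\sum_w\alpha_w\delta_w$, where the sum is finite or countable.

Fix $m\ge5$ and $0<\eps\le10^{-3}/m$. Scan $i\in\{1,\dots,m\}$ has nominal angle $\theta_i=\pi i/m$. Write
\[
u_i=(\cos\theta_i,\sin\theta_i),\quad u_i^\perp=(\sin\theta_i,-\cos\theta_i),\quad x_i(w)=\langle u_i^\perp,w\rangle,\quad y_i(w)=\langle u_i,w\rangle .
\]
A \emph{steering function} is a function $a_i\in C^1(\R)$ with $|a_i|,|a_i'|\le\eps$. At time $t\in[-2,2]$ the probe occupies the \emph{probe line}
\begin{equation}
\ell_{i,t}=\{w: x_i(w)=t+a_i(t)\,y_i(w)\}.
\end{equation}
The case $a_i=0$ is an ordinary line scan. Since $t+a_i(t)y$ increases with $t$ when $|y|\le1$, the probe crosses each $w\in\Omega$ at a unique time $\phi_i(w)$. Differentiating gives
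\begin{equation}\label{eq:grad}
\nabla\phi_i=\frac{u_i^\perp-a_i(\phi_i)u_i}{1+a_i'(\phi_i)y_i},\qquad |\nabla\phi_i-u_i^\perp|\le2\eps .
\end{equation}
For $i\ne j$ and $v\in\R^2$ we have
\begin{equation}\label{eq:trans}
\max\{|x_i(v)|,|x_j(v)|\}\ge\sin(\tfrac{\pi}{2m})|v|\ge|v|/m .
\end{equation}
Thus lines of different scans are never parallel, while lines of the same scan do not meet in $\Omega$.

Put $\kappa_i=|\nabla\phi_i|$. The \emph{steered line projection} and its unweighted version are the pushforwards
\begin{equation}\label{eq:L}
\cL_i[X]=(\phi_i)_\#(\kappa_iX),\qquad \cP_i[X]=(\phi_i)_\#X .
\end{equation}
By the coarea formula, if $X$ has density $Y$, then $\cL_i[X]$ has density $t\mapsto\int_{\ell_{i,t}}Y$, which is what the probe measures. By \eqref{eq:grad},
\begin{equation}\label{eq:LP}
\textstyle\sum_i\|\cL_i[X]-\cP_i[X]\|\le2m\eps\|X\|\le\|X\|/500 .
\end{equation}

\subsection{Random steering}
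Let $\chi(s)=\cos^2(\pi s/2)$ for $|s|\le1$, and $\chi(s)=0$ otherwise. \emph{Random steering of depth} $J\in\{1,2,\dots,\infty\}$ means
\begin{equation}\label{eq:steer}
a_i(t)=\frac{\eps}{6}\sum_{j=1}^{J}\ \sum_{n\in\Z}\frac{\xi_{i,j,n}}{j^22^j}\,\chi(2^jt-n),
\end{equation}
with independent coefficients $\xi_{i,j,n}$ uniform on $[-1,1]$. At most two bumps of each level are nonzero at any time, and $|\chi'|\le\pi/2$. Hence every outcome is a steering function.

\subsection{Discretized lines}
Both main results compare the number of ways to write down a configuration of lines with the probability that the probe visits them. Let $\tau\in\{\frac12,\frac14,\frac18,\dots\}$. A \emph{$\tau$-record} of scan $i$ is a triple $(i,t,b)$ with $t,b\in\tau\Z$, $|t|\le2$ and $|b|\le\eps$. A point $w\in\Omega$ and the record are \emph{near} each other if
\[
|x_i(w)-t-b\,y_i(w)|\le4\tau .
\]
A point is \emph{pinned} by a pair of records of different scans if it is near both. None of these notions involves the steering.

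A record is \emph{realized} if $|a_i(t)-b|\le\tau$. For each $t\in\tau\Z\cap[-2,2]$, rounding $a_i(t)$ toward zero gives a realized record. We call it the record of the \emph{$\tau$-cell} $\{w\in\Omega:t\le\phi_i(w)<t+\tau\}$. It is near every $w$ with $|\phi_i(w)-t|\le2\tau$. Cells are always regarded as labelled by $(i,t)$.

\begin{lemma}\emph{[Counting records]}\label{lem:count}
Fix a scan $i$. With $C$ depending only on $m$:
\begin{enumerate}
\item[(a)] Given a pair of records and a slope $b$, at most $C$ records $(i,t,b)$ are near a point pinned by that pair.
\item[(b)] Given two pairs of records and $0<d\le1$, at most $C/d$ records of scan $i$ are near two points at distance at least $d$, one pinned by each pair.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:trans}, the points pinned by a pair form a set of diameter at most $16m\tau$. This gives (a). For (b) it now suffices to count slopes. If $\tau>d/100$, there are only $O(1/d)$ slopes in total. Otherwise take one record as in (b), with slope $b$, and let $v$ be the difference of its two points. Then $|x_i(v)-b\,y_i(v)|\le8\tau$, which forces $|y_i(v)|\ge d/2$. By the diameter bound, any other admissible slope $b'$ satisfies $|x_i(v)-b'y_i(v)|=O(m\tau)$. Hence $|b-b'|=O(m\tau/d)$.
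\end{proof}

Let $A$ be a set of $\tau$-records with distinct pairs $(i,t)$. The \emph{gap} of $\ell=(i,t,b)\in A$ is $g_\ell=\min\{1,t-t'\}$, where $t'$ is the preceding time of scan $i$ in $A$. If there is no such time, $g_\ell=1$.

\begin{lemma}\emph{[Probability of realization]}\label{lem:prob}
If $2^J\ge2/\tau$, then all records of $A$ are realized with probability at most
\[
\prod_{\ell\in A}\frac{48\log_2^2(2/\tau)}{\eps}\cdot\frac{\tau}{g_\ell}.
\]
\end{lemma}
\begin{proof}
By independence we may consider one scan. For a record with time $t$ and gap $g$, let $j$ be least with $2^{-j}\le g/2$, and let $n$ be an integer nearest to $2^jt$. Then $1\le j\le\log_2(2/\tau)$ and $2^{-j}>g/4$. The bump $\chi(2^j\cdot-n)$ is at least $1/2$ at $t$ and vanishes at all earlier times of this scan in $A$. In particular, different records select different bumps.

Condition on the coefficients of all unselected bumps. The map from the selected coefficients to the values of $a_i$ at the recorded times is affine and triangular, with diagonal entries at least $\eps g/(48j^2)$. Each coefficient has density $1/2$, and each value must fall in an interval of length $2\tau$. A change of variables gives the bound.
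\end{proof}

\section{Promises and limits of ideal steered scans}\label{sec:ideal}

In this section $J=\infty$. The idea is that $L$ lines in the plane have $2L$ degrees of freedom, and asking them all to be probe lines imposes $L$ random conditions. A configuration with fewer than $L$ degrees of freedom should therefore never occur.

\subsection{Incidences between probe lines}

\begin{lemma}\emph{[No overdetermined configurations]}\label{lem:order}
Almost surely, the following holds for every finite sequence $\ell_1,\dots,\ell_L$ of distinct probe lines. If $\nu_s$ is the number of points of $\ell_s\cap\Omega$ lying on at least two of $\ell_1,\dots,\ell_{s-1}$, then
\begin{equation}\label{eq:order}
\textstyle\sum_{s=1}^L\min\{\nu_s,2\}\le L .
\end{equation}
\end{lemma}
\begin{proof}
Given a sequence violating \eqref{eq:order}, choose $\min\{\nu_s,2\}$ of these points on each $\ell_s$. Its \emph{type} consists of $L$, the scan of each line, the indices of two earlier lines through each chosen point, and a rational $d\in(0,1)$. We take $d$ smaller than the distance between any two points chosen on one line, and than the difference between any two times in one scan. There are countably many types, so fix one.

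For small $\tau$, rounding the lines gives a list of realized $\tau$-records with gaps at least $d/2$. By Lemma~\ref{lem:count}, the $s$-th record has $O(\tau^{-2+\min\{\nu_s,2\}})$ possible values given the earlier ones. So the list belongs to a deterministic family of $O(\tau^{-(L-1)})$ lists, with constants depending on the type. By Lemma~\ref{lem:prob}, each is realized with probability $O(\tau^L\log^{2L}(2/\tau))$. Letting $\tau\to0$ shows that the type occurs with probability zero.
\end{proof}

Inequality \eqref{eq:order} gives no credit for a third or later coincidence on a line, since projective geometry may force it. The next lemma nevertheless bounds all coincidences, by choosing the order of the lines greedily.

\begin{lemma}\emph{[Expansion]}\label{lem:expand}
On the event of Lemma~\ref{lem:order}, every finite $S\subset\Omega$ meets at least $(m-\frac{17}7)|S|$ probe lines.
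\end{lemma}
\begin{proof}
For a finite set $B$ of probe lines, let $\deg_Bw$ be the number of them through $w$, and put
\[
\Phi(B)=\textstyle\sum_{w\in\Omega}(7\deg_Bw-17)_+ .
\]
We claim that $\Phi(B)\le7|B|$. The lemma follows by taking for $B$ all probe lines that meet $S$, since each point of $S$ then has degree $m$.

Suppose $\ell\in B$ contains $p$ points of $\Omega$ of degree three and $q$ of larger degree. Write $\nu=p+q$. Deleting $\ell$ lowers $\Phi$ by $\Delta=4p+7q$. Define the share of $\ell$ as
\[
\omega=\sum_{w\in\ell\cap\Omega}\frac{(7\deg_Bw-17)_+}{\deg_Bw}\ \ge\ \tfrac43p+\tfrac{11}4q .
\]
The shares add up to $\Phi(B)$, and $\Delta\le3\omega$. If $\omega<8$, then $16p+33q<96$, so $(p,q)$ is coordinatewise at most one of $(5,0)$, $(3,1)$, $(1,2)$. Therefore
\begin{equation}\label{eq:twenty}
\omega<8\ \Longrightarrow\ \Delta\le20 .
\end{equation}

Let $A$ be a smallest counterexample to the claim, with $L$ lines. By minimality, every line of $A$ has $\Delta>7$, and hence $\nu\ge2$. In particular $L\ge5$. Delete the lines one at a time, recomputing $p,q,\nu,\omega$ for the remaining set. If some line has $\nu\le2$, delete such a line. Otherwise delete a line of least share.

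Let $n_0,n_1,n_2$ count the lines deleted with $\nu=0$, $\nu=1$ and $\nu\ge2$. Let $T_1$ and $T_2$ be the sums of $p$ over the lines deleted with $\nu=1$ and with $\nu=2$. Lemma~\ref{lem:order}, applied to the reverse of the deletion order, gives $n_1+2n_2\le n_0+n_1+n_2$, that is,
\begin{equation}\label{eq:n2}
n_2\le n_0 .
\end{equation}

The value $\nu$ of a remaining line drops only when the deleted line meets it at a point of degree three, and then it drops by one. Each such point causes two drops. A drop from a value at most $2$ can occur only when the deleted line has $\nu\le2$, by the deletion rule. All lines start with $\nu\ge2$, so there are $2n_0+n_1$ drops of this kind. Thus $2n_0+n_1\le2(T_1+T_2)$, and since $T_1\le n_1$,
\begin{equation}\label{eq:n0}
2n_0\le T_1+2T_2 .
\end{equation}

After the first deletion the least share is always at most $7$, by minimality of $A$. Using \eqref{eq:twenty}, each deletion satisfies
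\[
\Delta-7\le
\begin{cases}
-7,&\nu=0,\\
-3p,&\nu=1,\\
13-6p,&\nu=2,\\
13,&\nu\ge3,
\end{cases}
\]
except that the first one, with decrease $\Delta_1$, may exceed this by $(\Delta_1-20)_+$. Summing, and using \eqref{eq:n2} and \eqref{eq:n0},
\begin{equation}\label{eq:excess}
0<\Phi(A)-7L\le(\Delta_1-20)_++13n_2-7n_0-3T_1-6T_2\le(\Delta_1-20)_+ .
\end{equation}
So $\Delta_1>20$, and the first line deleted was one of least share. With $\lambda=\Phi(A)/L$, this gives $\lambda\ge8$ by \eqref{eq:twenty}, and $\Delta_1\le3\lambda$. Now \eqref{eq:excess} yields $(\lambda-7)L\le3\lambda-20\le4(\lambda-7)$, contradicting $L\ge5$.
\end{proof}

\subsection{Reconstruction from five steered projections}

\begin{theorem}\emph{[Uniform recovery with an ideal probe]}\label{thm:five}
For random steering of infinite depth, the following hold almost surely, simultaneously for all atomic images $X_0$.
\begin{enumerate}
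\item[(a)] If $m=5$, then $\frac18\|X_0\|\le\sum_i\|\cL_i[X_0]\|\le6\|X_0\|$.
\item[(b)] If $m=5$, then every measure $X\ge0$ on $\Omega$ satisfies $\|X-X_0\|\le8\sum_i\|\cL_i[X-X_0]\|$.
\item[(c)] If $m=6$, then every signed measure $X$ on $\Omega$ with $\|X\|\le\|X_0\|$ satisfies $\|X-X_0\|\le15\sum_i\|\cL_i[X-X_0]\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G=\sum_w\alpha_w\delta_w$ be atomic. For $\lambda>0$, let $N(\lambda)$ be the number of probe lines meeting the finite set $\{w:|\alpha_w|>\lambda\}$. Each probe line satisfies $|G(\ell)|\ge2\max_{w\in\ell}|\alpha_w|-|G|(\ell)$. Summing over lines and using Lemma~\ref{lem:expand},
\begin{equation}\label{eq:rip}
\sum_i\|\cP_i[G]\|\ge2\int_0^\infty N(\lambda)\,d\lambda-m\|G\|\ge\big(m-\tfrac{34}7\big)\|G\| .
\end{equation}
Together with \eqref{eq:LP} this proves (a), because $\frac17-\frac1{500}>\frac18$.

Next split $H=X-X_0$ into its atomic part $H_a$ and its nonatomic part $H_c$. Let $Z_i$ be the union of the countably many lines of scan $i$ through atoms of $H_a$. The sets $Z_i\cap Z_j$ with $i\ne j$ are countable, so $\sum_i|H_c|(Z_i)\le\|H_c\|$. The restrictions of $H$ to $Z_i$ and to its complement have mutually singular projections, whence
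\begin{equation}\label{eq:split}
\|\cP_i[H]\|\ge\|\cP_i[H_a]\|-|H_c|(Z_i)+\big\|\cP_i[H_c|_{\Omega\setminus Z_i}]\big\| .
\end{equation}

In (b) we have $H_c\ge0$, so the last term equals $\|H_c\|-H_c(Z_i)$. Summing gives $\sum_i\|\cP_i[H]\|\ge\frac17\|H_a\|+3\|H_c\|\ge\frac17\|H\|$, and \eqref{eq:LP} concludes.

In (c), the inequality $\|X_0\|\ge\|X\|=\|X_0+H_a\|+\|H_c\|$ implies $\|H_c\|\le\|H_a\|$. Dropping the last term of \eqref{eq:split} gives $\sum_i\|\cP_i[H]\|\ge\frac87\|H_a\|-\|H_c\|\ge\frac1{14}\|H\|$. Finally $\frac1{14}-\frac1{500}>\frac1{15}$.
\end{proof}

To read this as a recovery guarantee, suppose the data $R_i$ satisfy $\sum_i\|R_i-\cL_i[X_0]\|\le\eta$. If $X_0\ge0$, then any $X\ge0$ fitting five scans to the same tolerance is within $16\eta$ of $X_0$. For signed $X_0$, a measure of least total variation fitting six scans to this tolerance is within $30\eta$. Both programs are convex, and both are exact when $\eta=0$.

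\subsection{Four projections are not enough}
The following is an elementary counterpart of Sternfeld's lower bound \cite{sternfeld} for our setting. It allows arbitrary nominal angles, and even curved probes.

\begin{proposition}\emph{[Instability of four scans]}\label{prop:four}
Let $\phi_1,\dots,\phi_4$ be $C^1$ functions on $\Omega$ whose gradients are pairwise independent at an interior point, and define $\cL_i$ by \eqref{eq:L}. There is a constant $C$ such that, for every even $k$, two images $X,X'$, each a sum of $k$ unit point masses, satisfy
\[
\|X-X'\|=2k,\qquad\textstyle\sum_{i=1}^4\|\cL_i[X-X']\|\le C .
\]
\end{proposition}
\begin{proof}
Take the interior point as origin. Number the scans so that the directions of $d\phi_1(0),d\phi_2(0)$ interlace those of $d\phi_3(0),d\phi_4(0)$. In suitable linear coordinates these forms are multiples of $x$, $y$, $x+py$, $x-qy$ with $p,q>0$. Rescale $y$ so that $pq=1$; then both pairs are orthogonal.

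Given two points near $0$, exchange their $\phi_2$ values and keep their $\phi_1$ values. This defines a $C^1$ map on pairs of points, which preserves the projections $\cP_1$ and $\cP_2$ of the pair. Its derivative at $(0,0)$ sends $(v,-v)$ to $(Ov,-Ov)$ for a reflection $O$. The same is true of the exchange defined by $\phi_3,\phi_4$.

Start from the pair $(\zeta v,-\zeta v)$ and apply the two exchanges alternately, beginning with the first. As $\zeta\to0$, the $s$-th pair is $\pm\zeta O_sv+o(\zeta)$ for $0\le s<k$, where $\det O_s=(-1)^s$. Choose $v$ so that $O_sv\ne\pm O_{s'}v$ whenever $s-s'$ is odd. Let $X$ and $X'$ put unit masses on the even and the odd pairs, respectively. For small $\zeta$ their supports are disjoint.

In scans 1 and 2 the unweighted projections cancel completely. In scans 3 and 4 only the first and last pairs remain. So $\sum_i\|\cP_i[X-X']\|\le8$. As $\zeta\to0$, the weights $\kappa_i$ on these points tend to $\kappa_i(0)$, which gives the claim with $C=8\max_i\kappa_i(0)+1$.
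\end{proof}

\section{Reconstruction at finite resolution}\label{sec:finite}

An ideal probe separates any two distinct crossing times. To model a probe that cannot, we measure images and scans in the norm
\begin{equation}
\|H\|_\sigma=\sup\Big\{\textstyle\int f\,dH:\ |f|\le1,\ \Lip f\le1/\sigma\Big\}.
\end{equation}
In this norm, moving a unit mass through a distance $r$ costs at most $r/\sigma$.

The proof of Lemma~\ref{lem:order} lets $\tau\to0$ with the gaps held fixed. At a fixed resolution the gaps can be as small as $\tau$, and then Lemma~\ref{lem:prob} gives nothing. We overcome this in three steps. First, any approximately invisible configuration must have strongly clustered crossing times. Second, such clustering cannot persist over more than $O(\log\log k)$ scales. Third, we use the resulting structure to build a dual certificate.

Throughout this section $m=50$, $k\ge16$ and $0<d\le\frac12$. Call $W\subset\Omega$ \emph{admissible} if $1\le|W|\le k$ and its points are at distance at least $d$ from each other. Such a set has at most $9/d^2$ points, so we may assume $k\le9/d^2$. Let $Q$ be the least power of two with $Q\ge C_0/d^2$, and put
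\begin{equation}\label{eq:param}
K=Q^{11001},\quad s_0=\lceil4\log_2\log_2k\rceil,\quad \tau_s=K^{-s-1},\quad \delta=\tau_{s_0+7},\quad 2^J=2/\delta .
\end{equation}
We use random steering of this finite depth $J$. Since $J=O(\log Q\log\log Q)$, a sufficiently large $C_0=C_0(\eps)$ ensures that $Q$ exceeds $mk$, $48J^2/\eps$, and the quantities of size $O(1/d)$ in the next proof.

\subsection{Clustering of approximately invisible configurations}
A \emph{$\tau$-tangle} is a nonempty set $A$ of at most $Q$ $\tau$-records, with distinct pairs $(i,t)$, that has the following property. Each record is near two points at distance at least $d/2$, called its \emph{anchors}, and each anchor is near records of $A$ from at least five different scans. The tangle is \emph{realized} if all its records are. Write $|A|_{\tau'}$ for the number of distinct pairs $(i,\lfloor t/\tau'\rfloor)$ among its records.

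\begin{lemma}\emph{[Tangles are clustered]}\label{lem:cluster}
With probability at least $1-d$, for each $\tau\in\{\tau_1,\dots,\tau_{s_0+7}\}$, every realized $\tau$-tangle satisfies $|A|_{K\tau}\le|A|/100$.
\end{lemma}
\begin{proof}
Fix $\tau$. For a tangle with $L$ records, put $h_\ell=\lfloor\log_2(g_\ell/\tau)\rfloor\ge0$ and $h=\sum_\ell h_\ell$. We first show that, with probability at least $1-Q^{-2}$, all realized tangles satisfy
\begin{equation}\label{eq:entropy}
h\le55L\log_2Q .
\end{equation}

Given a tangle, fix its anchors and order the scans uniformly at random. Call an anchor of $\ell$ \emph{free} if it is not pinned by records of two scans preceding the scan of $\ell$. For this to happen, the scan of $\ell$ must be among the first two of at least five scans. So an anchor is free with probability at most $2/5$. If $f_\ell\in\{0,1,2\}$ counts the free anchors of $\ell$, then some order satisfies
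\begin{equation}\label{eq:fourfifths}
\textstyle\sum_\ell f_\ell h_\ell\le\frac45h .
\end{equation}
List the records scan by scan in such an order, and by increasing time within each scan.

The \emph{pattern} of the list specifies, for each position, the scan, the integer $h_\ell$, and for each of the two anchors either that it is free or the positions of two earlier records pinning it. There are at most $(mJL^4)^L\le Q^{6L}$ patterns of length $L$.

Fix a pattern. We need only count lists in which records of a common scan obey $|b-b'|\le|t-t'|+2\tau$, as realized records do. Given the earlier records, the time and the slope of $\ell$ then have $O(2^{h_\ell})$ possible values each. This includes the first record of a scan, for which $2^{h_\ell}=1/\tau$. If $f_\ell=1$, the slope leaves $O(1)$ times, by Lemma~\ref{lem:count}(a). If $f_\ell=0$, there are $O(1/d)$ possible records, by Lemma~\ref{lem:count}(b). In all cases there are at most $Q2^{f_\ell h_\ell}$ choices.

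A pattern obeying \eqref{eq:fourfifths} thus admits at most $Q^L2^{4h/5}$ lists. By Lemma~\ref{lem:prob}, each is realized with probability at most $Q^L2^{-h}$. Summing over the patterns that violate \eqref{eq:entropy} bounds the failure probability by
\[
\textstyle\sum_{L\ge1}Q^{8L}Q^{-11L}\le Q^{-2}.
\]
The total over all scales is at most $(s_0+7)Q^{-2}\le1/Q\le d$.

Now assume \eqref{eq:entropy}. At most $L/200$ records have $g_\ell\ge Q^{11000}\tau$, and they include the first record of each scan. Starting a new run at each of them divides the list into at most $L/200$ runs. A run lies in one scan and spans a time less than $LQ^{11000}\tau\le K\tau$. It therefore contributes at most two to $|A|_{K\tau}$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:cluster}.

\subsection{Separated sets have large projections}
For an admissible set $V$ and a choice of five scans, let $N_\tau(V)$ be the total number of $\tau$-cells of those scans that meet $V$. Let $\rho(\tau)$ be the maximum of $|V|/N_\tau(V)$ over all such sets and choices. Cells at the scales $\tau_s$ are nested, so $\rho(\tau_{s+1})\le\rho(\tau_s)\le k$.

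\begin{lemma}\emph{[Projections of linear size]}\label{lem:linear}
$\rho(\tau_{s_0})\le800$.
\end{lemma}
\begin{proof}
Let $\tau=\tau_s$ with $1\le s\le s_0$, and write $\rho=\rho(\tau)$, $\rho'=\rho(K\tau)$ and $p=\rho/\rho'\le1$. We claim that
\begin{equation}\label{eq:recursion}
\rho p^4<400 .
\end{equation}
This says that $\rho/400<(\rho'/400)^{4/5}$. Iterating from $\rho(\tau_0)\le k$ then gives $\rho(\tau_{s_0})\le400k^{(4/5)^{s_0}}\le800$.

Suppose \eqref{eq:recursion} fails, and take a set $V$ and five scans attaining $\rho$. Every occupied $\tau$-cell contains at least $\rho$ points of $V$, since otherwise removing its points would increase the ratio. One of the five scans has $M\ge|V|/(5\rho')$ occupied $K\tau$-cells. Inside each of them choose one occupied $\tau$-cell, and call these $M$ cells \emph{marked}.

Select each occupied $\tau$-cell of the other four scans independently with probability $p$. The expected number selected is at most $pN_\tau(V)=|V|/\rho'\le5M$. Say that a point of $V$ in a marked cell \emph{survives} if its other four cells are selected.

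By \eqref{eq:grad} and \eqref{eq:trans}, two points sharing cells in two scans are within $2m\tau<d$ of each other. Hence the points of one marked cell survive independently. Their number is binomial with mean at least $\rho p^4\ge400$, so by Chebyshev's inequality it is less than $84$ with probability at most $1/100$. By Markov's inequality, there is an outcome in which at most $20M$ cells are selected and at least $M/2$ marked cells have $84$ or more survivors. Keep exactly $84$ survivors from each such cell, and discard all other points.

We now have at least $42M$ points and at most $21M$ marked or selected cells. As long as one of these cells contains at most one remaining point, delete the cell and its point, if any. At least $21M$ points remain, and they occupy at least $M/4$ marked cells. Each remaining cell contains at least two remaining points, and each remaining point retains its five cells. The records of the remaining cells therefore form a realized $\tau$-tangle $A$ with
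\[
|A|_{K\tau}\ge M/4\ge|A|/84 ,
\]
contradicting Lemma~\ref{lem:cluster}.
\end{proof}

\subsection{Assigning scans to sources}
Fix an admissible set $W$. Two points $z,w\in\Omega$, at least one of them in $W$, \emph{collide in scan $i$} if
\[
|z-w|\ge d/2\quad\text{and}\quad|\phi_i(z)-\phi_i(w)|\le\delta .
\]

\begin{lemma}\emph{[Assignment with little interference]}\label{lem:assign}
Each $w\in W$ can be assigned a set $I_w$ of $46$ scans such that:
\begin{enumerate}
\item[(a)] if $w\ne w'$ and $i\in I_w\cap I_{w'}$, then $|\phi_i(w)-\phi_i(w')|>\delta$;
\item[(b)] for each $z\in\Omega$, there are at most four scans $i$ in which $z$ collides with some $w\in W$ having $i\in I_w$.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that every nonempty finite $P\subset\Omega$ has a point that collides with other points of $P$ in at most four scans. Suppose not. Then $V=P\cap W$ is nonempty. For $\tau\in\{\tau_{s_0},\dots,\tau_{s_0+7}\}$, form a set $A_\tau$ of records as follows: whenever $w\in V$ collides in scan $i$ with a point of $P$, include the record of the $\tau$-cell of scan $i$ containing $w$. Since $\delta\le\tau$, both colliding points are near this record. So $A_\tau$ is a realized tangle with at most $m|V|$ records, and $|A_\tau|_{K\tau}=|A_{K\tau}|$ for $\tau<\tau_{s_0}$. Seven applications of Lemma~\ref{lem:cluster} give
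\[
|A_{\tau_{s_0}}|\le10^{-14}m|V| .
\]
On the other hand, there are five scans such that at least $|V|/m^5$ points of $V$ have collisions within $P$ in all five. Lemma~\ref{lem:linear} then gives $|A_{\tau_{s_0}}|\ge|V|/(800m^5)$. As $800\cdot50^6<10^{14}$, this is a contradiction, and the claim follows.

Classify the points $z\in\Omega$ by the set of pairs $(w,i)$, $w\in W$, for which $z$ collides with $w$ in scan $i$. There are finitely many classes. Let $P$ consist of $W$ and one representative of each class. By repeated use of the claim, order $P$ so that each point collides with later points in at most four scans. Let $I_w$ consist of $46$ scans in which $w$ collides with no later point.

Part (a) follows by considering the earlier of $w$ and $w'$. For (b), let $z^*$ represent the class of $z$. If $z$ collides with $w$ in a scan $i\in I_w$, then so does $z^*$, and hence $z^*$ precedes $w$. Thus $i$ is one of the at most four scans in which $z^*$ collides with a later point.
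\end{proof}

\subsection{Stable recovery by total variation minimization}

\begin{theorem}\emph{[Uniform recovery at finite resolution]}\label{thm:finite}
Let $m=50$ and $0<\eps\le10^{-3}/m$. There is $C=C(\eps)$ with the following property. Given $k\ge16$ and $0<d\le\frac12$, use random steering of the depth $J$ in \eqref{eq:param}. Then, with probability at least $1-d$,
\begin{equation}\label{eq:main}
\|X-X_0\|_\sigma\le2\sum_{i=1}^{50}\|\cL_i[X-X_0]\|_\sigma
\end{equation}
holds simultaneously for all $0<\sigma\le d^{C\log\log k}$, all signed images $X_0$ with at most $k$ atoms separated by at least $d$ and no other mass, and all signed measures $X$ on $\Omega$ with $\|X\|\le\|X_0\|$.
\end{theorem}
\begin{proof}
By \eqref{eq:param}, we can choose $C$ so that $\sigma\le\delta/4$. In particular $\sigma\le d/4$. Write $X_0=\sum_{w\in W}\alpha_w\delta_w$ with $W$ admissible, put $H=X-X_0$, and take the sets $I_w$ from Lemma~\ref{lem:assign}. Let $U_w$ and $B_w$ be the open balls in $\Omega$ about $w$ of radii $d/2$ and $\sigma$. The $U_w$ are disjoint. Define
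\[
\Lambda_{w,i}(z)=\Big(1-\frac{|\phi_i(z)-\phi_i(w)|}{\sigma}\Big)_+,\qquad
\Gamma_w=\frac{\mathbf 1_{U_w}}{46}\sum_{i\in I_w}\Lambda_{w,i},\qquad
\gamma(z)=\min\Big\{1,\frac{\dist(z,W)}{\sigma}\Big\}.
\]

We begin with the local shape of $\Gamma_w$. For $v\ne0$, at most $18$ of the $50$ scans satisfy $|x_i(v)|<0.51|v|$, because $2\arcsin(0.51)<18\pi/50$. By \eqref{eq:grad}, at least $28$ scans in $I_w$ therefore satisfy $|\phi_i(z)-\phi_i(w)|\ge|z-w|/2$. Also $\Lip\phi_i\le1.01$. Consequently
\begin{equation}\label{eq:peak}
\gamma/4\le1-\Gamma_w\le1.01\gamma\quad\text{on }U_w .
\end{equation}

Let $e_w=\int\Gamma_w\,dH=\int\Gamma_w\,dX-\alpha_w$, and put
\[
E=\textstyle\sum_w|e_w|,\qquad F=\int\gamma\,d|H|=\int\gamma\,d|X| .
\]
By \eqref{eq:peak}, $\sum_w\Gamma_w+\gamma/4\le1$ on $\Omega$. Integrating against $|X|$ gives $\|X_0\|-E+F/4\le\|X\|\le\|X_0\|$, so $F\le4E$. Moreover $|\mathbf 1_{B_w}-\Gamma_w|\le1.01\gamma$ on $U_w$, so $\sum_w|H(B_w)|\le E+1.01F$.

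It follows that, for every Borel function $f$ with $|f|\le M$ on $\Omega$ and $|f(z)-f(w)|\le M|z-w|/\sigma$ on each $B_w$,
\begin{equation}\label{eq:test}
\Big|\int f\,dH\Big|\le M\Big(\sum_w|H(B_w)|+F\Big)\le9.04\,ME .
\end{equation}
In particular $\|H\|_\sigma\le9.04E$, and it remains to bound $E$.

For this we back project the functions
\[
q_i(t)=\sum_{w:\,i\in I_w}\sign(e_w)\Big(1-\frac{|t-\phi_i(w)|}{\sigma}\Big)_+ .
\]
By Lemma~\ref{lem:assign}(a) the summands have disjoint supports, so $|q_i|\le1$ and $\Lip q_i\le1/\sigma$. We have
\begin{equation}\label{eq:cert}
\sum_iq_i\circ\phi_i=46\sum_w\sign(e_w)\Gamma_w+f,\qquad
f=\sum_w\sum_{i\in I_w}\sign(e_w)\,\mathbf 1_{\Omega\setminus U_w}\Lambda_{w,i}.
\end{equation}
A term of $f$ that is nonzero at $z$ comes from a collision of $z$ with $w$ in a scan of $I_w$. By Lemma~\ref{lem:assign} there are at most four such scans, with one term each. Hence $|f|\le4$.

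On a ball $B_{w'}$, the terms with $w=w'$ vanish and all other indicators equal one. A term that is not identically zero there has $|\phi_i(w)-\phi_i(w')|\le2.01\sigma\le\delta$. By Lemma~\ref{lem:assign}(b) with $z=w'$, these terms belong to at most four scans. Each scan contributes a function with Lipschitz constant at most $1.01/\sigma$. So \eqref{eq:test} applies with $M=4.04$ and gives $|\int f\,dH|\le37E$. Integrating \eqref{eq:cert} against $H$, we obtain
\begin{equation}\label{eq:nine}
9E\le\textstyle\sum_i\|\cP_i[H]\|_\sigma .
\end{equation}

Finally we restore the weights. From \eqref{eq:steer}, $\Lip a_i'\le\frac{\pi^2}6\eps2^{J+1}\le7\eps/\delta$, and then \eqref{eq:grad} gives $\Lip\kappa_i\le10\eps/\delta$. If $|q|\le1$ and $\Lip q\le1/\sigma$, the function $(\kappa_i-1)\,q\circ\phi_i$ is bounded by $2\eps$ and has Lipschitz constant at most $5\eps/\sigma$. Hence every measure $G$ on $\Omega$ satisfies
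\begin{equation}\label{eq:weights}
\|\cL_i[G]-\cP_i[G]\|_\sigma\le5\eps\|G\|_\sigma .
\end{equation}
Since $5m\eps\|H\|_\sigma\le E$, inequality \eqref{eq:nine} gives $8E\le\sum_i\|\cL_i[H]\|_\sigma$. With $\|H\|_\sigma\le9.04E$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Coping with blur, sampling and noise}
We now allow extended features and a point spread function that changes from scan to scan, a difficulty emphasized in \cite{kuo}. Let $W$ be admissible and let the sample be $Y=\sum_{w\in W}\alpha_wD_w$, where $D_w$ is any probability measure on $\Omega$ supported within distance $r$ of $w$. Its activation map is $X_0=\sum_w\alpha_w\delta_w$. The data are
\[
R_i=\mathcal S\{\psi_i*\cL_i[Y]\}+N_i,\qquad\textstyle\sum_i\|N_i\|\le\eta .
\]
Here $\psi_i$ is any probability measure on $[-r,r]$, and the sampling operator $\mathcal S$ moves the mass of each interval $[nr,(n+1)r)$ to $nr$.

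\begin{corollary}\emph{[Recovery with unknown shapes and blur]}\label{cor:blur}
On the event of Theorem~\ref{thm:finite}, let $\sigma\le d^{C\log\log k}$ and $\beta\ge\eta+200(r/\sigma)\|X_0\|$. Then every solution $\widehat X$ of
\begin{equation}\label{eq:program}
\min_X\ \|X\|\quad\text{s.t.}\quad\textstyle\sum_{i=1}^{50}\|\cL_i[X]-R_i\|_\sigma\le\beta
\end{equation}
satisfies $\|\widehat X-X_0\|_\sigma\le4\beta$.
\end{corollary}
\begin{proof}
We have $\|Y-X_0\|_\sigma\le(r/\sigma)\|X_0\|$. By \eqref{eq:grad} and \eqref{eq:weights}, $\cL_i$ enlarges this norm by a factor at most $1.02$. Blur and sampling move the mass of $\cL_i[Y]$, whose total variation is at most $1.01\|X_0\|$, through at most $2r$. Hence $\|R_i-\cL_i[X_0]\|_\sigma\le\|N_i\|+4(r/\sigma)\|X_0\|$, and $X_0$ is feasible. Thus $\|\widehat X\|\le\|X_0\|$ and $\sum_i\|\cL_i[\widehat X-X_0]\|_\sigma\le2\beta$. Apply \eqref{eq:main}.
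\end{proof}

Program \eqref{eq:program} is convex and involves neither $D_w$ nor $\psi_i$. The conclusion controls the individual features: the local masses $\int(1-|z-w|/\sigma)_+\,d\widehat X(z)$ approximate the amplitudes $\alpha_w$ with total $\ell^1$ error at most $4\beta$.

\section{Summary \& Discussion}
With parallel scans, the number of sweeps needed to recover all images of $k$ point sources must grow with $k$. An arbitrarily small random rotation during each sweep removes this growth, with the same straight probe. For an ideal probe, five is the exact number of scans needed for stability independent of $k$. At finite resolution, fifty scans suffice for all $d$-separated images of at most $k$ sources, once the resolution is finer than $d^{C\log\log k}$.

Uniformity has a price in our analysis. The required resolution is finer than the order $d/k^2$ that suffices for a single image in \cite{kuo}, and each sweep in Corollary~\ref{cor:blur} takes order $1/r$ readings. We do not know whether the factor $\log\log k$ in the exponent can be removed, nor how far fifty can be reduced. It would also be useful to replace \eqref{eq:steer} by a simple explicit motion, such as rotation at a constant speed.

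\end{document}
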